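# One Bit per Neuron: On the Distance Between Wide Random MLPs With and Without a Skip Connection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reversing the input weights of a ReLU or GELU neuron changes an MLP by a rank-one linear map. Karbevski and Mijoski showed that, for generic weights, such reversals are the only way to absorb a skip connection at equal width, and that they almost never succeed exactly. We determine how large the resulting gap is. Take a bias-free residual block on $\mathbb R^d$ with one hidden layer of $N\ge d^2$ neurons and Gaussian weights. Let $\Delta_k$ be its Gaussian $L^2$ distance from all bias-free, skipless, one-hidden-layer MLPs of width $N+k$, where $0\le k<d$ and their weights are unrestricted. With high probability,
$$\Delta_k=2^{-(1+o(1))N/(d(d-k))}\ \text{ for ReLU},\qquad \Delta_k=2^{-(1+o(1))N/(d-k)^2}\ \text{ for GELU},$$
provided $N\gg d^2\log^3N$ and $N\gg d^8\log^2N$ respectively. In these regimes generic disjointness holds with an exponentially small margin, and one spare neuron separates two activations that the exact theory treats identically. As an application, every query matrix of a normalisation-free transformer with sufficiently wide Gaussian MLPs and an untied head can be fixed to $I_d$. All skips are kept and no neuron is added, at the cost of an exponentially small perturbation per layer.

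## 1 Introduction

ReLU and GELU both satisfy $\sigma(t)-\sigma(-t)=t$. Let $f(x)=\sum_{i=1}^Nu_i\sigma(w_i^\top x)$, and obtain $f_S$ by negating $w_i$ for $i\in S$. Then
$$x+f(x)=f_S(x)+X_Sx,\qquad X_S=I_d+\sum_{i\in S}u_iw_i^\top. \tag{1}$$
Karbevski & Mijoski (2026, Theorems E.6 and E.8) prove that a non-degenerate residual block equals a skipless MLP of the same width exactly when some $X_S$ vanishes. They conclude that the two function classes are generically disjoint. This leaves open whether the classes are far apart, which is what matters for any use of the result at finite precision.

We answer this for wide random blocks, with two findings. **(i) Each neuron supplies one bit.** The $2^N$ matrices $X_S$ are so well spread that one of them satisfies the $d^2$ equations $X_S=0$ to about $N/d^2$ bits each. No other choice of weights does better to leading order. **(ii) Spare neurons distinguish ReLU from GELU.** With $k$ additional neurons, the same $N$ bits are shared among $d(d-k)$ equations for ReLU and among only $(d-k)^2$ for GELU.

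Section 2 states the bounds and reduces them to four intermediate results, which are proved in Appendices A–D. Section 3 applies the construction to query elimination, and Section 4 discusses scope.

**Related work.** The closest result is due to Mijoski & Karbevski (2026, Proposition 8), who build on Grillo & Montúfar (2026, Lemma B.3). For both activations and almost all weights, exact absorption is possible at width $N+d$ and impossible at width $N+d-1$. They give no estimate of the error below that threshold. We use their reversal identity (1) and their device of splitting a neuron into an opposed pair.

Exponentially accurate random subset sums go back to Karmarkar et al. (1986) and Lueker (1998). Costello (2009) and Turner et al. (2020) obtain the rate $2^{-n/D}$ for balancing $n$ Gaussian vectors in dimension $D$. Kunisky & Zhang (2023) study the discrepancy of random matrices, including low-rank Wishart matrices. Pensia et al. (2020) and da Cunha et al. (2023) apply subset sums to network pruning. Our problem needs the sharp exponent for rank-one summands and curved target sets, and a lower bound against networks that need not arise from a choice of subset. Fourier arguments in discrepancy appear in Hoberg & Rothvoss (2019). Our GELU proof borrows the idea of locating nodes as eigenvalues of a shift from Prony-type methods (Roy & Kailath, 1989).

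## 2 The Absorption Error

**Notation.** Vectors are columns. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $s_1\ge s_2\ge\cdots$ for singular values. For a function $F$, set $\|F\|_\gamma^2=\mathbb E|F(x)|^2$ with $x\sim\mathcal N(0,I_d)$. The letter $C$ denotes absolute constants that may change between occurrences. GELU is $t\Phi(t)$, where $\Phi$ is the standard normal distribution function.

Throughout, $d\ge2$, $N\ge d^2$ and $0\le k<d$. The weights of $f$ are independent, with the fan-in scaling
$$w_i\sim\mathcal N(0,I_d/d),\qquad u_i\sim\mathcal N(0,I_d/N).$$
*With high probability* means with probability at least $1-C/\sqrt N$, so proofs may assume that $N$ exceeds an absolute constant.

A *competitor* is any MLP $g(x)=\sum_ja_j\sigma(v_j^\top x)$ with at most $N+k$ neurons. It may depend on $f$, and we discard neurons with $v_j=0$. Its *error* is $\|\mathrm{Id}+f-g\|_\gamma$, and $\Delta_k$ is the infimum of these errors.

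**Theorem 2.1 (Absorption error).** *With high probability, the following holds. For ReLU,*
$$N-Cd^2\log^3N\ \le\ d(d-k)\log_2\frac1{\Delta_k}\ \le\ N+Cd^2\log N.$$
*For GELU,*
$$N-Cd^2\log^3N\ \le\ (d-k)^2\log_2\frac1{\Delta_k}\ \le\ N+Cd^4\sqrt N\log N.$$

*Table 1.* Leading term of $\log_2(1/\Delta_k)$ when the remainders in Theorem 2.1 are $o(N)$. The last row is the result of Mijoski & Karbevski (2026).

| Skipless width | ReLU | GELU |
|---|---|---|
| $N$ | $N/d^2$ | $N/d^2$ |
| $N+k$ | $N/(d(d-k))$ | $N/(d-k)^2$ |
| $N+d-1$ | $N/d$ | $N$ |
| $N+d$ | exact | exact |

**Constructing a competitor.** The construction rests on a hitting theorem whose volume threshold does not depend on the shape of the target.

**Theorem 2.2 (Rank-one subset sums).** *Let $\xi_i,\xi_i'$, $1\le i\le n$, be independent standard Gaussian vectors in $\mathbb R^d$, with $n\ge d^2/2$. Let $\lambda\ge1$, and let $A\subseteq\{X\in\mathbb R^{d\times d}:|X|\le\lambda d\sqrt n\}$ be a fixed measurable set with*
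$$\mathrm{vol}(A)\ge2^{-n}\exp(C\lambda^2d^2\log^3n).$$
*With probability at least $1-C/\sqrt n$, some subset sum $\sum_{i\in S}\xi_i\xi_i'^\top$ lies in $A$.*

Put $p=d(d-k)$ for ReLU and $p=(d-k)^2$ for GELU.

**Proposition 2.3 (Absorbing a linear map).** *Fix a matrix $M$ with $|M|\le\lambda\sqrt d$, where $\lambda\ge1$. With high probability some competitor satisfies*
$$\|M+f-g\|_\gamma^{\,p}\le2^{-N}\exp(C\lambda^2d^2\log^3N).$$
*For $k=0$ it can be taken of the form $f_S$, so that $M+f-g$ is linear.*

**Excluding better competitors.** A competitor may contain nearly parallel neurons with very large cancelling weights, so we compare it with $f$ in groups.

**Definition 2.4 (Matching).** A competitor is *$\eta$-matched* if its neurons can be partitioned into possibly empty sets $\mathcal C_0$ and $\mathcal C_i^\pm$, $1\le i\le N$, such that
$$|u_iw_i^\top-B_i^++B_i^-|\le\eta\quad\text{for all }i,\qquad B_i^\pm=\sum_{j\in\mathcal C_i^\pm}a_jv_j^\top.$$
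It is *completely* $\eta$-matched if one can take $\mathcal C_0=\varnothing$.

**Proposition 2.5 (Accurate competitors are matched).** *With high probability, the following holds for every $\delta>0$ and every competitor with error at most $\delta$.*

1. *For ReLU, it is completely $N^{17}\delta$-matched.*
2. *For GELU, if $\delta\le\exp(-Cd\sqrt N\log N)$, it is $\exp(Cd^2\sqrt N\log N)\,\delta$-matched.*

**Proposition 2.6 (Accuracy of matched competitors).** *With high probability, every $\eta$-matched competitor with error at most $\eta$ satisfies*
$$(d-k)^2\log_2(1/\eta)\le N+Cd^2\log N.$$
*For a completely $\eta$-matched competitor, $(d-k)^2$ can be replaced by $d(d-k)$.*

*Proof of Theorem 2.1.* The left inequalities are Proposition 2.3 with $M=I_d$. For the right inequalities, insert the values of $\eta$ from Proposition 2.5 into Proposition 2.6. A GELU error too large for Proposition 2.5 already satisfies the claimed bound. □

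## 3 Query Elimination with All Skip Connections

Fixing $W_Q=I_d$ in every layer calls for a different basis of the residual stream in each layer. Graef (2024) arranges this in skipless transformers. Karbevski & Mijoski (2026, Theorems B.7 and B.8) arrange it when the MLP skips are absent or the layers share weights. In a wide random MLP, reversals can carry out the change of basis with the skip in place.

Consider an $L$-layer transformer without normalisation, with an untied head and skips around both sublayers. Its ReLU or GELU MLPs are drawn as in Section 2. All other weights are fixed, and the query matrices are invertible. In the column convention, let $\Theta_\ell$ be the query matrix of layer $\ell$, put $\Theta_{L+1}=\Theta_L$, and define
$$M_\ell=I_d-\Theta_{\ell+1}^{-1}\Theta_\ell,\qquad \lambda=\max\{1,\max_\ell|M_\ell|/\sqrt d\}.$$

**Corollary 3.1 (Query elimination by reversals).** *With probability at least $1-CL/\sqrt N$, there is a transformer of the same architecture and width, with every query matrix equal to $I_d$, that has the following property. It computes exactly the map obtained from the original network by replacing the MLP skip in layer $\ell$ with $I_d-E_\ell$, where*
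$$|E_\ell|\le2^{-N/d^2}\exp(C\lambda^2\log^3N).$$

*Proof.* Let $f^\ell$ be the MLP of layer $\ell$. Proposition 2.3 with $k=0$ gives $S_\ell$ and $E_\ell$ of the stated size with $M_\ell z+f^\ell(z)=f^\ell_{S_\ell}(z)+E_\ell z$.

Multiply the query, key and value matrices of layer $\ell$ on the right by $\Theta_\ell^{-1}$, and its attention output matrix on the left by $\Theta_\ell$. This is the reparametrisation of Karbevski and Mijoski. It conjugates the residual attention sublayer by $\Theta_\ell$ and makes its query matrix $I_d$.

Use $y\mapsto\Theta_{\ell+1}f^\ell_{S_\ell}(\Theta_\ell^{-1}y)$ as the new MLP. On input $\Theta_\ell z$, the new residual MLP sublayer returns
$$\Theta_\ell z+\Theta_{\ell+1}f^\ell_{S_\ell}(z)=\Theta_{\ell+1}\big(z+f^\ell(z)-E_\ell z\big).$$
Absorb $\Theta_1$ into the embeddings and $\Theta_L^{-1}$ into the head, and induct on $\ell$. □

## 4 Discussion and Conclusion

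**Why the activations differ.** A GELU neuron with a small input weight and a large output weight approximates any rank-one linear map. With $k$ of them, $X_S$ only has to approach the matrices of rank $k$, which have codimension $(d-k)^2$. A bias-free ReLU neuron has no such linear regime. Pairing it with an existing neuron fixes its input direction, and $k$ such pairs leave codimension $d(d-k)$.

**Scope.** The lower bounds concern one bias-free block with Gaussian weights and inputs. They say nothing about trained weights, deep competitors, or the practical width $N=4d$ at large $d$. For GELU with $k\ge1$, the construction uses very large output weights. We have not tried to optimise the remainders. In particular, we do not know whether the GELU exponent is already sharp just above quadratic width, as the ReLU exponent is.

**Conclusion.** For sufficiently wide Gaussian blocks, generic disjointness at equal width can be strengthened to a gap of $2^{-(1+o(1))N/d^2}$, and no further. Reversing neurons attains this exponent, and freedom over all the weights does not improve it.

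## A Subset Sums of Rank-One Matrices

We use the following form of Cartan's minimum modulus estimate (Levin, 1996, Lecture 11). Let $\psi$ be holomorphic near the disc $|t|\le6$, with $\psi(0)=1$ and $|\psi|\le e^b$ on that disc, where $b\ge1$. Then for $0<\tau\le1/2$,
$$|\psi(t)|\ge\tau^{Cb}\quad\text{on }[0,1],\text{ outside a set of length at most }\tau. \tag{2}$$

*Proof of Theorem 2.2.* We may assume that $n$ is large. Put $D=d^2$ and $B=C_1\lambda^2D\log^3n$, where $C_1$ is a large absolute constant on which the constants $C$ in this proof do not depend. Assume $\mathrm{vol}(A)\ge2^{-n}e^{32B}$. Since also $\mathrm{vol}(A)\le(2\lambda\sqrt{nD})^D\le e^B$, we have $B\le n/31$.

Let $Y_i=\xi_i\xi_i'^\top$, $m=n-d\ge n/2$, and $r=\sqrt{8B/m}\le1$. For $\epsilon\in\{\pm1\}^m$, define
$$Z_\epsilon=\frac12\sum_{i\le m}\epsilon_iY_i,\qquad \mu=\frac12\sum_{i\le m}Y_i,\qquad X_*=\mu+\sum_{i>m}Y_i.$$
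Every $X_*+Z_\epsilon$ is a subset sum. It therefore suffices to show that $\rho(X_*)\ne0$, where $\rho$ is the probability density
$$\rho(X)=\frac{2^{-m}}{\mathrm{vol}(A)}\sum_\epsilon\mathbf 1_A(X+Z_\epsilon).$$
Let $\rho_0$ be the part of $\rho$ with frequencies $|\Xi|\le r$, and let $\rho_1=\rho-\rho_0$.

*Step 1 (high frequencies).* If $\hat a$ is the characteristic function of the uniform law on $A$, then
$$\hat\rho(\Xi)=\hat a(\Xi)\prod_{i\le m}\cos(\langle\Xi,Y_i\rangle/2).$$
Gaussian integration gives
$$\mathbb E\cos^2(\langle\Xi,Y_i\rangle/2)=\frac{1+\det(I+\Xi\Xi^\top)^{-1/2}}2\le\frac{1+(1+|\Xi|^2)^{-1/2}}2.$$
This is at most $1-r^2/8$ for $|\Xi|>r$, and at most $(1+1/n)/2$ for $|\Xi|>n$. Use $|\hat a|\le1$ on $r<|\Xi|\le n$, and $\int|\hat a|^2=(2\pi)^D/\mathrm{vol}(A)$ on $|\Xi|>n$. Plancherel's theorem yields
$$\mathbb E\int\rho_1^2\le n^De^{-B}+\frac{3\cdot2^{-m}}{\mathrm{vol}(A)}\le e^{-B/2}.$$

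*Step 2 (conditioning).* With probability at least $1-C/n$,
$$\int\rho_1^2\le e^{-B/4},\quad \sum_{i\le m}|Y_i|^2\le2nD,\quad |\mu|\le C\sqrt{nD\log n},\quad \sum_{i>m}\xi_i'\xi_i'^\top\succeq n^{-4}I.$$
The first two bounds follow from Markov's and Chebyshev's inequalities. For the third, Chebyshev gives $\sum_{i\le m}|\xi_i'|^2\le2nd$. Conditionally on the $\xi_i'$, the matrix $\mu$ is then centred Gaussian with $\mathbb E|\mu|^2\le nD$, and a Gaussian tail bound applies. If the fourth bound fails, one of the last $d$ vectors $\xi_i'$ lies within $\sqrt d\,n^{-2}$ of the span of the other $d-1$. This has probability at most $d^{3/2}n^{-2}$.

Condition on all variables except $\xi_i$, $i>m$, and assume these four bounds. Now $\rho$ is fixed, and $X_*$ is Gaussian with mean $\mu$ and covariance $\Sigma\succeq n^{-4}I$.

*Step 3 (one point where $\rho_0$ is large).* The average of $|Z_\epsilon|^2$ is at most $nD/2$. Hence $\rho$ gives mass at least $1/2$ to the centred ball of radius $2\lambda\sqrt{nD}$, whose volume is at most $V=n^{3D}$. By Cauchy–Schwarz, $|\rho_1|$ has integral at most $\sqrt V e^{-B/8}\le1/4$ there. So some $X_0$ in this ball has $\rho_0(X_0)\ge1/(4V)$.

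*Step 4 (propagation to $X_*$).* Take $R=C\lambda\sqrt{nD\log n}\le n^2$ so that $|X_0-\mu|\le R/2$. Since $\mathbb E|X_*-\mu|^2=dD$ before conditioning, the event $|X_*-X_0|>R$ contributes at most $C/\sqrt n$ to the failure probability.

The function $\rho_0$ is entire, with $|\rho_0(X+\mathrm iX')|\le e^{r|X'|}$. For a unit matrix $\theta$, apply (2) to $\psi(t)=\rho_0(X_0+tR\theta)/\rho_0(X_0)$, with
$$b=\log(4V)+6rR\le\frac{CB}{\sqrt{C_1}\log n},\qquad \tau=n^{-10}.$$
For large $C_1$, we obtain $|\rho_0(X_0+tR\theta)|\ge e^{-B/32}$ on $[0,1]$ outside a set of length $n^{-10}$.

Write $X_*=X_0+tR\theta$ in polar coordinates. Given $\theta$, the density of $t$ is proportional to
$$t^{D-1}\exp\big(-\tfrac12|\Sigma^{-1/2}(X_0+tR\theta-\mu)|^2\big).$$
Its logarithmic derivative is at least $-3n^4R^2\ge-n^9$ on $(0,2]$. Integrating over $[t,t+n^{-9}]$ shows that the density is at most $3n^9$ on $(0,1]$. Thus $t$ falls in the exceptional set with probability at most $3/n$.

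Finally, $\{|\rho_1|\ge e^{-B/32}\}$ has volume at most $e^{-3B/16}$, and $X_*$ has density at most $n^{2D}$. So $|\rho_1(X_*)|<|\rho_0(X_*)|$ with total probability at least $1-C/\sqrt n$. □

## B Constructing the Competitor

*Proof of Proposition 2.3.* Leave the first $k$ neurons unreversed and condition on them. This leaves $n=N-k\ge N/2$ neurons. Define $\delta$ by $\delta^p=2^{-n}\exp(C\lambda^2d^2\log^3N)$, with $C$ large enough for Theorem 2.2 with $6\lambda$ in place of $\lambda$. It suffices to achieve error $2\lambda d^{3/2}\delta$. If $\delta>1/d$, the competitor $g=f$ does so. Assume $\delta\le1/d$.

*The ReLU target.* Choose an orthonormal input basis whose first $k$ vectors span $w_1,\dots,w_k$. In this basis, let $A_0$ consist of the matrices whose entries have modulus at most $1/d$ in the first $k$ columns and at most $\delta$ in the others. Each is within $d\delta$ of a matrix $\sum_{i\le k}b_iw_i^\top$. The corresponding linear map is
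$$\sum_{i\le k}b_i\big(\sigma(w_i^\top x)-\sigma(-w_i^\top x)\big),$$
which costs $k$ additional neurons.

*The GELU target.* Let $A_0$ consist of the matrices
$$\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{21}X_{11}^{-1}X_{12}+E\end{pmatrix},$$
where the entries of $X_{11}-I_k$, $X_{12}$ and $X_{21}$ have modulus at most $1/(2d)$, and those of $E$ at most $\delta$. Each is within $d\delta$ of a matrix of rank $k$. Since $2\sigma(\tau t)/\tau\to t$ in Gaussian $L^2$ as $\tau\to0$, that matrix can be approximated arbitrarily well by $k$ additional neurons.

*Hitting the target.* In both cases $\mathrm{vol}(A_0)\ge d^{-d^2}\delta^p$, and $|X|\le\sqrt d+2$ on $A_0$. So $A=\sqrt{Nd}\,(A_0-M)$ has volume at least $\delta^p$ and lies in the centred ball of radius $6\lambda d\sqrt n$. Theorem 2.2 gives $S\subseteq\{k+1,\dots,N\}$ with
$$X=M+\sum_{i\in S}u_iw_i^\top\in A_0.$$
As $Mx+f(x)=f_S(x)+Xx$, adding the $k$ neurons above to $f_S$ gives error at most $2d\delta$. □

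## C Matching the Neurons

With high probability the weights have the following properties, which we assume from now on.

- **(G1)** $N^{-3}\le|u_i|,|w_i|\le N$ for all $i$. In particular, $\|X_S\|\le N^4$ for all $S$.
- **(G2)** $\sin\angle(w_i,w_j)\ge N^{-3}$ for $i\ne j$.
- **(G3)** Every $X_S$ is invertible, and $s_d(X_S)\ge1/2$ when $|S|\le3d$.

The first two are union bounds, using $\mathbb P(\sin\angle(w_i,w_j)\le t)\le t$ for (G2). Invertibility holds almost surely because $\det X_S$ is a non-zero polynomial. For the rest of (G3), a standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). A union bound with $t=C\sqrt{d\log N}$ gives $\|X_S-I\|\le C\sqrt{d/N}\log N\le1/2$ for all $|S|\le3d$.

### C.1 The ReLU Case

*Proof of Proposition 2.5(1).* Twice the even part of $\mathrm{Id}+f-g$ is
$$h(x)=\sum_iu_i|w_i^\top x|-\sum_ja_j|v_j^\top x|,\qquad\|h\|_\gamma\le2\delta.$$

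*Step 1 (the Jacobian is usually small).* Put $\rho=N^{-8}$. A standard Gaussian point lies within $\rho$ of one of the at most $3N$ kink hyperplanes with probability at most $3N\rho$. At any other point,
$$\rho\,\partial_\nu h(x)=h(x+\rho e_\nu)-h(x).$$
Cauchy–Schwarz gives $\mathbb E|h(x+\rho e_\nu)|\le e^{\rho^2/2}\|h\|_\gamma\le4\delta$. By Markov's inequality,
$$|Dh(x)|\le6d\delta/\rho^2\le N^{17}\delta \tag{3}$$
with probability at least $1-4N\rho$.

*Step 2 (a path separating the neurons of $f$).* Let $x(\theta)=\xi\cos\theta+\xi'\sin\theta$ for $0\le\theta\le\pi$, with $\xi,\xi'$ independent standard Gaussians. Almost surely this path crosses each kink hyperplane exactly once. Divide $[0,\pi]$ into $T=N^6$ equal steps. Each grid point is standard Gaussian, so (3) holds at all of them with probability at least $1-8/N$.

Fix $i\ne j$ and let $\beta=\angle(w_i,w_j)$. The inner products of $w_i/|w_i|$ with $\xi,\xi'$ form a standard planar Gaussian $y$. Those of $w_j/|w_j|$ form $y\cos\beta+y'\sin\beta$, with $y'$ an independent copy of $y$. If both hyperplanes are crossed in one step, the components of $y'$ orthogonal and parallel to $y$ satisfy
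$$|y'_\perp|\sin\beta\le\tan(\pi/T)\,(|y|+|y'_\parallel|).$$
By (G2), this has probability at most $CN^3/T$. A union bound over pairs shows that there is a path on which (3) holds at all grid points and no step crosses two hyperplanes of $f$.

*Step 3 (the groups).* Merge the steps into $N$ consecutive arcs, each crossing exactly one hyperplane $w_i^\perp$. If that arc crosses $v_j^\perp$, put $j$ in $\mathcal C_i^+$ when $v_j^\top\xi$ and $w_i^\top\xi$ have the same sign, and in $\mathcal C_i^-$ otherwise. This assigns every neuron. The values of $Dh$ at the two ends of the arc differ by $\pm2(u_iw_i^\top-B_i^++B_i^-)$, so (3) completes the proof. □

### C.2 The GELU Case

Since GELU has no kinks, we locate its neurons through Hermite coefficients. For a power series $P=\sum_\alpha P_\alpha x^\alpha$, define
$$\|P\|_{\mathcal A}=\sum_\alpha(3/2)^{|\alpha|}|P_\alpha|,\qquad\|P\|_{\mathcal H}^2=\sum_\alpha4^{|\alpha|}|P_\alpha|^2.$$
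The first norm is submultiplicative and bounds both $|P|$ and $|\nabla P|$ on the unit ball. The second is a Hilbert norm, and Cauchy–Schwarz gives $\|P\|_{\mathcal A}\le2^d\|P\|_{\mathcal H}$.

The *node* of a weight $v$ is $z(v)=v/\sqrt{1+|v|^2}$, a point of the unit ball. Put
$$(\mathcal DP)(z)=|z|^2P(z)+(1-|z|^2)\,z^\top\nabla P(z).$$
The operator $\mathcal D$ fixes linear forms.

**Lemma C.1 (Moment functional).** *There is a bilinear map $(F,P)\mapsto\Lambda_F(P)\in\mathbb R^d$ with $|\Lambda_F(P)|\le C\|F\|_\gamma\|P\|_{\mathcal A}$. It vanishes for linear $F$, and for $F(x)=a\,\mathrm{GELU}(v^\top x)$,*
$$\Lambda_F(P)=\tfrac12a\sqrt{1+|v|^2}\,\big[(\mathcal DP)(z(v))+(\mathcal DP)(-z(v))\big].$$

*Proof.* Let $\mathrm{He}_\alpha$ be the probabilists' Hermite polynomials. Set $\Lambda_F(x^\alpha)=0$ for odd $|\alpha|$. For $|\alpha|=2q$, set
$$\Lambda_F(x^\alpha)=\frac{\mathbb E[F\,\mathrm{He}_\alpha]}{b_q},\qquad b_q=\frac{(-1)^{q+1}(2q)!}{\sqrt{2\pi}\,2^qq!\,(2q-1)}.$$
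Since $\|\mathrm{He}_\alpha\|_\gamma^2=\alpha!\le(2q)!$ and $\binom{2q}q\ge4^q/(2q+1)$, we have
$$|\Lambda_F(x^\alpha)|\le\sqrt{2\pi}\,(2q+1)^{3/2}\|F\|_\gamma.$$
This proves the norm bound, and odd functions $F$ give zero.

For a neuron, write $z=z(v)$ and $y=z^\top t$. Gaussian integration by parts gives
$$\mathbb E\,\mathrm{GELU}(v^\top(x+t))=\sqrt{1+|v|^2}\,\big[y\Phi(y)+|z|^2\Phi'(y)\big].$$
The coefficient of $y^{2q}/(2q)!$ in the bracket is $b_q\big(|z|^2+2q(1-|z|^2)\big)$. As $\mathbb E[F\,\mathrm{He}_\alpha]=\partial_t^\alpha\mathbb EF(x+t)|_{t=0}$, the formula holds for monomials. It extends by continuity. □

Let $Z=\{\pm z(w_i):1\le i\le N\}$. Put $\Omega=\exp(C_0\sqrt N\log N)$, with $C_0$ a large absolute constant. Since $d\le\sqrt N$, factors $N^{Cd}$ are bounded by absolute powers of $\Omega$.

**Lemma C.2 (Interpolation at the nodes of $f$).** *With high probability, each $z\in Z$ has a polynomial $L_z$ that equals $1$ at $z$, vanishes on the rest of $Z$, and satisfies $\|L_z\|_{\mathcal A},\|L_z\|_{\mathcal H}\le\Omega$. In particular, $Z$ is $1/\Omega$-separated.*

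*Proof.* Fix $i$ and let $m=\lceil\sqrt N\rceil$. By counting coefficients, some polynomial $Q$ in $x_1^2,x_2^2$, of degree at most $m$ in each, vanishes at all $z(w_j)$ with $j\ne i$ and has largest coefficient of modulus $1$. Choose it independently of $w_i$.

Let $\tau=N^{-8}$. Consider a univariate polynomial of degree at most $2m$ with a coefficient of modulus at least $1$. It has modulus at least $(\tau/4)^{2m}$ at every $t\in[-1,1]$ that is $\tau$-far from its roots. Indeed, $|t-r|\ge(\tau/2)\max(1,|r|)$ for each root $r$, while each coefficient is at most $2^{2m}\prod_r\max(1,|r|)$ times the leading one in modulus. Applying this in $x_1$ and then in $x_2$ gives $|Q|\ge(\tau/4)^{4m}$ on $[-1,1]^2$, outside a set of area at most $16m\tau$.

With the other coordinates fixed, the map from the first two coordinates of $w$ to those of $z(w)$ is injective and has Jacobian at least $(1+|w|^2)^{-2}$. On the event $|w_i|\le N$, the first two coordinates of $z(w_i)$ therefore have density at most $N^5$. A union bound gives $|Q(z(w_i))|\ge(\tau/4)^{4m}$ for all $i$ with high probability. For $z=\pm z(w_i)$, take
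$$L_z(x)=\frac{Q(x)}{Q(z)}\cdot\frac{|z|^2+z^\top x}{2|z|^2}.$$
The norm bounds follow from (G1), and separation follows from $|\nabla L_z|\le\Omega$. □

*Proof of Proposition 2.5(2).* Let $F=\mathrm{Id}+f-g$ and $Z'=\{\pm z(v_j)\}$, so that $|Z'|\le|Z|+2k\le4N$. Assume $\|F\|_\gamma\le\delta\le\Omega^{-C_1d}$, with $C_1$ large.

*Step 1 (functions vanishing on $Z'$ are small on $Z$).* Let $P\in\mathcal H$ vanish on $Z'$, and let $z=\pm z(w_i)$. Apply $\Lambda_F$ to $P(x)^2L_z(x)^2\,z^\top(x-z)$. This function vanishes with its gradient on $Z'\cup(Z\setminus\{z\})$, so the result is
$$\tfrac12u_i\sqrt{1+|w_i|^2}\,(1-|z|^2)|z|^2P(z)^2.$$
Lemma C.1 and (G1) give $|P(z)|\le\Omega^C\sqrt\delta\,\|P\|_{\mathcal H}$.

Let $\kappa_y\in\mathcal H$ represent evaluation at $y$, and put $\mathcal S=\mathrm{span}\{\kappa_y:y\in Z'\}$. The preceding estimate says
$$\mathrm{dist}(\kappa_z,\mathcal S)\le\Omega^C\sqrt\delta\qquad(z\in Z). \tag{4}$$

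*Step 2 (every node of $f$ has a nearby competitor node).* Fix $z_0\in Z$. Choose a unit vector $\ell$ with $|\ell^\top(y-z_0)|\ge|y-z_0|/N^2$ for all $y\in Z'$. A random unit vector fails with probability at most $4\sqrt d/N<1$. Let $A$ be the adjoint of multiplication by $\ell^\top x$ on $\mathcal H$. Then $\|A\|\le2\sqrt d$ and $A\kappa_y=(\ell^\top y)\kappa_y$. Thus $A$ preserves $\mathcal S$, and its eigenvalues there are the numbers $\ell^\top y$, $y\in Z'$.

Define $U:\mathbb R^Z\to\mathcal H$ by $Ue_z=\kappa_z$, and $V:\mathcal H\to\mathbb R^Z$ by $(VP)_z=\langle L_z,P\rangle$. Both have norm at most $\Omega^C$. They satisfy $VU=I$ and $AU=U\Gamma$, where $\Gamma=\mathrm{diag}(\ell^\top z)_{z\in Z}$. With $\Pi$ the orthogonal projection onto $\mathcal S$, put
$$U'=\Pi U(V\Pi U)^{-1},\qquad A_0=\big(A-(AU'-U'\Gamma)V\big)\big|_{\mathcal S}.$$
By (4), the inverse exists and $\|U'-U\|\le\Omega^C\sqrt\delta$. Hence $A_0$ maps $\mathcal S$ to itself, and
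$$VU'=I,\qquad A_0U'=U'\Gamma,\qquad\|A_0-A|_{\mathcal S}\|\le\Omega^C\sqrt\delta.$$

Let $\rho=\Omega^{-4}$. Among the complex circles with centre $\ell^\top z_0$ and radii $(2j+1)\rho$, $0\le j\le|Z'|$, one stays at distance at least $\rho$ from the spectrum of $A_0$. Let $t$ lie on it. The operator $A_0$ is block triangular with respect to $\mathrm{im}\,U'$ and its orthogonal complement in $\mathcal S$. The first diagonal block has resolvent $U'(t-\Gamma)^{-1}V$, of norm at most $\Omega^C/\rho$. The second has size at most $2k$. Comparing the determinant with the product of singular values bounds its resolvent by $(C\sqrt d/\rho)^{2k}$. Therefore $\|(t-A_0)^{-1}\|\le\Omega^{Cd}$.

For large $C_1$, no operator on the segment from $A_0$ to $A|_{\mathcal S}$ has an eigenvalue on this circle. Its centre is an eigenvalue of $A_0$, so it encloses an eigenvalue of $A|_{\mathcal S}$. By the choice of $\ell$, some $y(z_0)\in Z'$ satisfies
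$$|y(z_0)-z_0|\le9N^3\rho\le\rho':=\Omega^{-3}.$$

*Step 3 (isolating a cluster).* The representatives $y(z)$, $z\in Z$, are distinct by separation. Call the remaining points of $Z'$ *extra*. There are at most $2k$ of them. The matrix $[L_z(y(z'))]_{z,z'}$ is within $2N\Omega\rho'\le1/2$ of the identity. Inverting it gives interpolating polynomials $L'_z$ for the representatives, with $\|L_z'\|_{\mathcal A}\le4N\Omega$.

Fix $z=z(w_i)$. Choose $r\in\{\rho',2\rho',\dots,(2k+1)\rho'\}$ such that no extra point has distance in $(r,r+\rho']$ from $z$. Let $T_i$ consist of the points of $Z\cup Z'$ within distance $r$ of $z$, so that $|T_i|\le2k+2$. The polynomial
$$G(x)=L_z(x)L_z'(x)\prod_{y\text{ extra},\ y\notin T_i}|x-y|^2$$
vanishes on $(Z\cup Z')\setminus T_i$ and has $\|G\|_{\mathcal A}\le\Omega^C$. On $T_i$, its first two factors are at least $1/2$ by the gradient bounds, so $G\ge(\rho')^{4k}/4$ there. Set
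$$\chi_0=1-\prod_{y\in T_i}\big(1-G/G(y)\big),\qquad\chi=3\chi_0^2-2\chi_0^3.$$
On $Z\cup Z'$, the polynomial $\chi$ equals the indicator of $T_i$ and has zero gradient. Moreover, $\|\chi\|_{\mathcal A}\le\Omega^{Cd^2}$.

*Step 4 (the groups).* Put $\mathcal C_i^\pm=\{j:\pm z(v_j)\in T_i\}$. These sets are disjoint by separation of $Z$. Let $\mathcal C_0$ contain the other neurons. Since $\mathcal D$ fixes linear forms, Lemma C.1 shows that $2\Lambda_F(x_\nu\chi)$ is column $\nu$ of $u_iw_i^\top-B_i^++B_i^-$. This matrix therefore has norm at most $\Omega^{Cd^2}\delta$. □

## D Counting the Matched Competitors

*Proof of Proposition 2.6.* In this proof, let $p=d(d-k)$ for complete matchings and $p=(d-k)^2$ otherwise. The hypotheses weaken as $\eta$ grows. It therefore suffices to exclude the value given by $\eta^p=2^{-N}N^{-C_1d^2}$, with $C_1$ large. Then $\eta\le N^{-C_1}$, so (G1) forces every group $\mathcal C_i^+\cup\mathcal C_i^-$ to be non-empty.

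*Step 1 (a subset sum is nearly of low rank).* Let $B_0=\sum_{j\in\mathcal C_0}a_jv_j^\top$. Taking the odd part of the error gives
$$\Big|I_d+\tfrac12\sum_iu_iw_i^\top-\tfrac12\sum_ja_jv_j^\top\Big|\le\eta.$$
Combined with the matching, this shows that for every $S$,
$$\Big|X_S-\sum_{i\in S}B_i^+-\sum_{i\notin S}B_i^--\tfrac12B_0\Big|\le\zeta:=2N\eta. \tag{5}$$
For $S=\{i:\mathcal C_i^+=\varnothing\}$, the sums omit at least one neuron from each of the $N$ groups. Hence $s_{k+1}(X_S)\le\zeta$. For a general matching, keep this $S$ and put $K=k$ and $J=\varnothing$.

*Step 2 (further constraints for complete matchings).* Suppose $\mathcal C_0=\varnothing$, and put
$$K=\sum_i\min(|\mathcal C_i^+|,|\mathcal C_i^-|),\qquad J=\{i:|\mathcal C_i^+|=|\mathcal C_i^-|\}.$$
The groups are non-empty, so $|J|\le K$. Counting their neurons gives $2K+N-|J|\le N+k$. Thus $K\le k$, and
$$(d-K)(d-K+|J|)=d^2-d(2K-|J|)+K(K-|J|)\ge d(d-k). \tag{6}$$

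There are $2^{|J|}$ sets $S$ for which (5) selects a smaller side of every group. All have $s_{K+1}(X_S)\le\zeta$. Choose one maximising $\omega=s_1(X_S)\cdots s_K(X_S)$, which is positive by (G3). Let $P$ and $Q$ project onto the orthogonal complements of the top $K$ left and right singular spaces of $X_S$, with ties resolved by a fixed measurable rule. We claim that
$$|Pu_i|\,|Qw_i|\le2\zeta\qquad(i\in J). \tag{7}$$

We may assume that both factors are non-zero. Toggling $i$ gives another member $X'=X_S\pm u_iw_i^\top$ of the same family. Extend the top $K$ left and right singular vectors of $X_S$ by the unit vectors along $Pu_i$ and $Qw_i$. In these two frames, $X_S$ compresses to $\mathrm{diag}(s_1,\dots,s_K,t)$ with $|t|\le\zeta$. The compression of $X'$ has determinant
$$t\,\omega'\pm\omega\,|Pu_i|\,|Qw_i|,$$
where $\omega'$ is its leading $K\times K$ minor. By maximality, $|\omega'|\le\omega$, and the whole determinant has modulus at most $s_1(X')\cdots s_{K+1}(X')\le\omega\zeta$. This proves (7).

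*Step 3 (the probability for one triple).* In either case we have found $(S,J,K)$ with $|J|\le K<d$ and $(d-K)(d-K+|J|)\ge p$, such that
$$\|X_S\|\le N^4,\qquad s_{K+1}(X_S)\le\zeta,\qquad\text{and (7) holds}. \tag{8}$$
By (G3), $|S|>3d$. Fix such a triple, put $q=d-K$, and bound the probability of (8) under the original Gaussian law. We use three estimates.

First, given the neurons in $J$, the matrix $X_S$ has density at most $(Nd)^{d^2/2}$. It contains $2d$ summands independent of all the rest, each distributed as $\xi\xi'^\top/\sqrt{Nd}$. Given the $\xi'$ vectors, the unscaled sum of these has density at most $\det(\sum\xi'\xi'^\top)^{-d/2}$. The determinant is a product of independent variables $\chi_\nu^2$, $d+1\le\nu\le2d$, and
$$\mathbb E(\chi_\nu^2)^{-d/2}\le\frac{2^{-d/2}\sqrt\pi}{\Gamma((d+1)/2)}\le1.$$

Second, the matrices satisfying the first two conditions of (8) have volume at most
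$$2^d(2N^4)^{d^2}(2\sqrt d\,\zeta)^{q^2}.$$
Such a matrix has norm at most $\zeta$ on a $q$-dimensional subspace. Choosing a largest minor gives a basis of that subspace with an identity block and all other entries of modulus at most $1$. So each of some $q$ columns lies within $\sqrt d\,\zeta$ of the span of the other $K$ columns. Fubini's theorem gives the bound.

Third, for fixed rank-$q$ projections $P,Q$ and $\tau=2\zeta\sqrt{Nd}<1$,
$$\mathbb P\big(|Pu_i|\,|Qw_i|\le2\zeta\big)\le\tau^q\big(1+q\log(1/\tau)\big).$$
Indeed, for a standard Gaussian $\xi\in\mathbb R^q$, the variable $|\xi|^q$ stochastically dominates a uniform variable on $[0,1]$. The product of two independent uniform variables is at most $a$ with probability $a(1+\log(1/a))$.

Now bound the conditional density of $X_S$ by the first estimate. For each fixed value of the matrix, integrate over the independent neurons in $J$ using the third. Integrate over the matrix using the second. Since $\log(1/\tau)\le N^2$ for large $N$, the probability of (8) is at most
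$$N^{Cd^2}\eta^{q^2+q|J|}\le N^{Cd^2}\eta^p=2^{-N}N^{(C-C_1)d^2},$$
where $C$ does not depend on $C_1$.

*Step 4 (union bound).* There are at most $2^N(N+1)^dd$ triples. For large $C_1$, the probability that any of them satisfies (8) is at most $1/N$. □
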